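# Spirals and stable defects in elliptic optimal control without control cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit of the central path for a box constrained Poisson tracking problem is considered as barrier parameter and control cost both vanish. The regular form of a junction between a singular and a bang-bang region is Fuller's one-dimensional chattering. This chattering is shown to have a continuous phase, whose winding number survives perturbations of the data. On every bounded Lipschitz domain, open sets of $C^3$ targets with the following behavior are constructed. In dimension two, the switching curves spiral infinitely often around a singular region. In dimension $d\ge3$, there are junction points at which no blow-up is a Fuller half-space solution, and they form a set of positive $(d-3)$-dimensional measure. Regularity in this sense is therefore not generic from dimension three on.

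**AMS MSC 2020:** 49K20, 35R35, 49N60, 90C51

**Keywords:** optimal control, singular controls, Fuller phenomenon, free boundaries, central path

## 1 Introduction

This paper studies the point to which the central path of Weiser and Schiela [12] leads when the control cost is removed. Their analysis holds for a fixed cost parameter $\alpha>0$, whereas their hyperthermia example is computed with $\alpha=10^{-12}$ and exhibits a thin transition layer in the control. We ask what fine structure an optimal control can have for $\alpha=0$. On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ we take their model problem with symmetric bounds,

$$\min\ \frac12\|y-\tilde y\|_{L_2}^2+\frac\alpha2\|u\|_{L_2}^2\quad\text{subject to}\quad \Delta y+u=0,\quad y\in H^1_0,\quad -1\le u\le1. \tag{1}$$

Let $p\in H_0^1$ be the adjoint state, $-\Delta p=y-\tilde y$. After elimination of the multipliers, the central path is given by

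$$p+\alpha u+\frac{\mu}{1-u}-\frac{\mu}{1+u}=0,\qquad |u|<1. \tag{2}$$

Except in Section 4 we have $\alpha=\mu=0$. Then (1) has a unique solution, characterized by $u=-\operatorname{sign}p$ on $\{p\neq0\}$. Let $\tilde y\in C^3(\overline\Omega)$ and $f=-\Delta\tilde y$. From $\Delta^2p=u-f$ we get $p\in W^{4,q}_{\rm loc}\subset C^3$ for all large $q<\infty$. Since $\Delta^2p=0$ a.e. on $\{p=0\}$, we have $u=f$ there, and

$$\Delta^2p+\sigma_f(p)=0,\qquad \sigma_f(s)=\operatorname{sign}s+f\ \text{ for } s\ne0,\qquad\sigma_f(0)=0. \tag{3}$$

We call $Z=\operatorname{int}\{p=0\}$ the *singular region* and $\Gamma=\partial Z\cap\Omega$ the *junction set*.

For $d=1$ this is Fuller's problem [7]. Where $|f|<1$, the control switches infinitely often as it approaches $\Gamma$; see [3, 5, 13]. Kupka [9] showed that such chattering is stable in the control of ordinary differential equations. In several dimensions, Bernis [4] proved compactness of the support for equations related to (3), and oscillating interfaces of higher order equations are studied in [8].

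The natural guess is that, at least for generic data, every junction point looks like Fuller's solution in the normal direction, with switching surfaces stacked parallel to $\Gamma$. The analogous statement for the obstacle problem holds up to dimension four: generically, all free boundary points have half-space blow-ups [6].

We show that the guess fails for (1). Fuller's solution is invariant under a discrete group of scalings only. A regular junction point therefore carries a *phase*, and the phase can wind. On every $\Omega$ we obtain nonempty open sets of targets in $C^3(\overline\Omega)$ with the following properties.

- For $d=2$, a component of $\Gamma$ is a closed curve of regular points, but the switching curves near it are spirals rather than closed curves (Theorem 3.2).
- For $d\ge3$, the set $\Gamma$ contains *defects*, that is, points at which no blow-up is a Fuller half-space solution. They have positive $(d-3)$-dimensional measure and lie where $f$ is far from the control bounds (Theorem 3.3). No small perturbation of the target removes them.

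The targets are constructed for this purpose, and nothing is claimed about the particular data in [12].

Section 2 provides the analytic tool, namely stability of regular points and continuity of the phase. It uses improvement of flatness by linearization, a method applied to the biharmonic obstacle problem in [2]. The topological mechanism is that of dislocations in wave trains [11] and of defects in ordered media [10]. We are not aware of earlier results of this kind for optimal controls.

## 2 The junction set

In this section a *solution* is a local solution of (3) with $f$ Lipschitz and $|f|\le\frac12$. Thus $\sigma_f$ is nondecreasing, jumps by $2$ across the origin, and satisfies $\sigma_f(s)s\ge|s|/2$. We write $x=(x',t)$ with $t=x_d$, and

$$v_r(x)=r^{-4}v(rx),\qquad \|\cdot\|=\|\cdot\|_{L_2(B_1)}.$$

The scaling $p\mapsto p_r$ maps solutions to solutions.

Two standard facts are used throughout. First, by interior estimates [1], a family that is bounded in $L_1$ and has uniformly bounded bi-Laplacians is precompact in $C^3_{\rm loc}$. If solutions converge in this sense and their data $f$ converge uniformly, the limit is a solution. Indeed, (3) passes to the limit on $\{p\ne0\}$ and holds automatically a.e. on $\{p=0\}$.

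Second, for a standard cutoff $\eta$ between $B_{\rho'}$ and $B_\rho$, Caccioppoli's inequality reads

$$\int_{B_{\rho'}}|D^2w|^2\le2\int\Delta w\,\Delta(\eta^4w)+\frac{C}{(\rho-\rho')^4}\int_{B_\rho}w^2. \tag{4}$$

We start with a local version of the compact support property in [4].

**Lemma 2.1.** *There is $c_0>0$ such that every solution in $B_r$ with $\int_{B_r}|p|\le c_0r^{d+4}$ vanishes in $B_{r/2}$.*

*Proof.* Let $r=1$, $c_0\le1$, and $I(\rho)=\int_{B_\rho}|p|$ for $\frac12\le\rho\le\frac34$. Since $p$ and $\nabla p$ are bounded on $B_{3/4}$ by a constant depending only on $d$, we have $\sup_{B_\rho}|p|\le CI(\rho)^{1/(d+1)}$. Testing (3) with $\eta^4p$ and using (4) gives

$$I(\rho')\le C(\rho-\rho')^{-4}I(\rho)^{1+1/(d+1)}.$$

For $\rho_k=\frac12+2^{-k-2}$ and small $c_0$, this recursion implies $I(\rho_k)\to0$. □

For constant $f$, let $\mathcal F_f$ be the set of solutions $P$ on $\mathbb R$ with $\min\operatorname{supp}P=0$. Let $\mathcal F$ be the union of these sets over $|f|\le\frac12$. The properties of these *Fuller profiles* are essentially classical [13], and we include a short proof.

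**Lemma 2.2.**

*(i) $\mathcal F_f$ is nonempty and consists of the scalings $P_s$, $s>0$, of any one of its elements.*

*(ii) The positive zeros of $P\in\mathcal F_f$ are simple and form an increasing sequence $(t_k)_{k\in\mathbb Z}$. There is $Q=Q(f)>1$ with $P_Q=P$ and $t_{k+2}=Qt_k$.*

*(iii) $\mathcal F$ is compact in $C^3_{\rm loc}(\mathbb R)$, the set $\mathcal F_f$ depends continuously on $f$, and uniformly in $P\in\mathcal F$*

$$c\le t^{-4}|P(t)|+t^{-3}|P'(t)|\le C\qquad(t>0). \tag{5}$$

*Proof.* The function $E=P'P''-PP'''$ satisfies $E'=(P'')^2+\sigma_f(P)P$. If $P(0)=P'(0)=0$ and $P$ vanishes on no interval $(0,\delta)$, then $E>0$ for $t>0$. Hence all positive zeros are simple, and $P$ continues uniquely to all $t>0$ as a piecewise quartic.

Apply this to the initial values $(P,P',P'',P''')(0)=(0,0,0,1/n)$. By Lemma 2.1 these solutions satisfy $\int_J|P|\ge c|J|^5$ on every bounded interval $J\subset(0,\infty)$. A limit as $n\to\infty$, extended by zero, belongs to $\mathcal F_f$. The same lower bound shows that $\mathcal F$ is compact. Compactness gives (5) at $t=1$, and scaling gives it for all $t$.

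A profile cannot keep one sign for all large $t$, because $P''''$ would then be a constant of the opposite sign. So it has infinitely many zeros of positive slope.

Let $P,R\in\mathcal F_f$, and choose such a zero of each. After scaling and shifting $R$, the difference $w=P-R_s(\cdot+\tau)$ satisfies $w=w'=0$ at the chosen zero $t_0$ of $P$. Monotonicity of $\sigma_f$ yields

$$\int_{-\infty}^{t_0}(w'')^2=\int_{-\infty}^{t_0}w''''w\le0.$$

Thus $w=0$ up to $t_0$, and hence everywhere. Comparing supports gives $\tau=0$, which proves (i). Taking $R=P$ and two consecutive zeros of positive slope proves (ii).

Finally, let $f_n\to f$. Elements of $\mathcal F_{f_n}$ subconverge to an element of $\mathcal F_f$, and by (i) they can be rescaled to approach any prescribed element. □

A *planar solution* is a function $H(x)=P(x\cdot\nu-\tau)$ with $P\in\mathcal F$ and $|\nu|=1$. For every $\delta>0$ there is $\varepsilon>0$ such that, for solutions in $B_1$,

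$$\|p-H\|\le\varepsilon\quad\Longrightarrow\quad|z\cdot\nu-\tau|\le\delta\ \text{ for all }z\in\Gamma\cap B_{1/2}. \tag{6}$$

Indeed, $p-H$ is small in $C^1(B_{1/2})$, and $p$ and $\nabla p$ vanish at $z$. So (5) excludes $z\cdot\nu-\tau>\delta$. If $z\cdot\nu-\tau<-\delta$, Lemma 2.1 gives $z\in Z$.

**Definition 2.3.** *A point $z\in\Gamma$ is regular if $p(z+\cdot)_{r_n}\to P(x\cdot\nu)$ in $L_2(B_1)$ for some sequence $r_n\to0$, some $P\in\mathcal F_{f(z)}$ and some unit vector $\nu$. Otherwise it is a defect. The phase of a profile is*

$$\Theta(P)=(P(1),P'(1))\in\mathbb R^2\setminus\{0\}.$$

Linearizing (3) at $P(t)$ produces the potential $V=\sum_k2|P'(t_k)|^{-1}\delta_{t_k}$. We show next that, up to fifth order, a solution of the linearized equation consists of a shift, a rotation and a change of phase.

**Lemma 2.4.** *Let $w\in H^2(B_{3/4})$ vanish for $t<0$ and satisfy $\Delta^2w+Vw=0$ in $B_{3/4}\cap\{t>0\}$. Then there are $a_0,a_1\in\mathbb R$ and $a'\in\mathbb R^{d-1}$ such that*

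$$w=(a_0+a'\cdot x')P'(t)+a_1\big(tP'(t)-4P(t)\big)+O(|x|^5).$$

*Proof.* *Tangential regularity.* Let $v\in H^2$ have compact support and vanish for $t<0$. By (5), the trace inequality on the intervals $(t_k/2,t_k)$, and Hardy's inequality,

$$\int Vv^2\le C\int(t^{-4}v^2+t^{-2}v_t^2)\le C\int v_{tt}^2.$$

By density, every such $v$ supported in $B_{3/4}$ is an admissible test function. Since $V\ge0$ is independent of $x'$, (4) can be applied repeatedly to tangential difference quotients. Therefore $x'\mapsto w(x',\cdot)$ is smooth on $\{|x'|\le\frac14\}$ with values in $H^2(-\frac14,\frac14)$. Each tangential derivative $W$ of $w$, including $w$ itself, satisfies the ordinary differential equation

$$W''''+VW=F:=-2\Delta_{x'}W''-\Delta_{x'}^2W\qquad(0<t<\tfrac14).$$

*The homogeneous equation.* The solutions of $Y''''+VY=0$ on $(0,\infty)$ form a four-dimensional space. On this space

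$$\omega(X,Y)=X'''Y-X''Y'+X'Y''-XY'''$$

is independent of $t$ and nondegenerate. By Lemma 2.2 (ii), the map $TY=Y(Q\,\cdot)$ preserves the space, and $\omega(TX,TY)=Q^3\omega(X,Y)$. Hence the spectrum of $T$ is invariant under $\lambda\mapsto Q^3/\lambda$.

Differentiating the profile equation shows that $Y_3=P'$ and $Y_4=tP'-4P$ are solutions. They are nonzero and belong to the eigenvalues $Q^3$ and $Q^4$. So there is a basis $Y_j$, $j\in\{-1,0,3,4\}$, with $TY_j=Q^jY_j$. It satisfies $|Y_j^{(i)}|\le Ct^{j-i}$ for $i\le3$, and $\omega(Y_i,Y_j)\neq0$ exactly if $i+j=3$.

*The expansion.* Variation of constants gives $W^{(i)}=\sum_jc_j(t)Y_j^{(i)}$ for $i\le3$, where

$$c_j'=\frac{FY_{3-j}}{\omega(Y_j,Y_{3-j})},\qquad |c_j'|\le Ct^{3-j}|F|.$$

As $F\in L_2$, the coefficients $c_{-1},c_0,c_3$ have limits at $0$, which they approach at the rates $t^{9/2},t^{7/2},t^{1/2}$. Moreover $c_4=O(t^{-1/2})$. The condition $W(0)=0$ forces $c_{-1}(0)=c_0(0)=0$. Thus $W^{(i)}=O(t^{3-i})$ for $i\le2$, uniformly in $x'$.

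This holds for every tangential derivative, so in fact $F=O(t)$. Integrating $c_j'$ again gives

$$W=c_3(0)Y_3+c_4(0)Y_4+O(t^5).$$

Insert this into $w=w(0,t)+x'\cdot\nabla_{x'}w(0,t)+O(|x'|^2t^3)$ to obtain the claim. □

**Lemma 2.5.** *There are $\varepsilon_0,\kappa_0,C>0$ with the following property. Let $p$ be a solution in $B_1$ with $0\in\Gamma$. Let $H=P(x\cdot\nu-\tau)$ with $P\in\mathcal F_{f(0)}$, and assume*

$$\|p-H\|\le\varepsilon,\qquad \sup|f-f(0)|\le\varepsilon_0\varepsilon,\qquad 0<\varepsilon\le\varepsilon_0.$$

*Then there are $\kappa\in[\kappa_0,\frac12]$ and $\hat H=P_s(x\cdot\hat\nu-\hat\tau)$ such that*

$$\|(p-\hat H)_\kappa\|\le\kappa^{1/2}\varepsilon,\qquad|s-1|+|\hat\nu-\nu|+|\hat\tau-\tau|\le C\varepsilon.$$

*Proof.* Otherwise there are counterexamples $p^n,f_n,H^n,\varepsilon_n$ for $\varepsilon_0=\kappa_0=1/n$ and $C=n$. We may assume $\nu_n=e_d$, and $\tau_n\to0$ by (6). Along a subsequence the profiles converge to some $P\in\mathcal F$, and $p^n\to P(t)$ in $C^3_{\rm loc}(B_1)$. The functions $w^n=(p^n-H^n)/\varepsilon_n$ satisfy

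$$|\Delta^2w^n+N^n|\le\frac1n,\qquad N^n=\frac{\sigma_{f_n(0)}(p^n)-\sigma_{f_n(0)}(H^n)}{\varepsilon_n}.$$

Since $N^nw^n\ge0$, (4) bounds $w^n$ in $H^2(B_{3/4})$. A subsequence converges to some $w$, weakly in $H^2$ and strongly in $H^1$. By Lemma 2.1, $w=0$ for $t<0$.

Let $\varphi$ be a test function in $B_{3/4}\cap\{t>0\}$. For large $n$, the product $N^n\varphi$ is supported near finitely many planes $t=t_k$. Near such a plane, $H^n$ has a single zero $t^n\to t_k$. Likewise $p^n(x',\cdot)$ has a single zero $t^n+h_n(x')$, with $h_n\to0$ uniformly. The mean value theorem gives

$$h_n(x')=-\frac{\varepsilon_nw^n(x',t^n)}{P'(t_k)+o(1)}.$$

Between the two zeros, $N^n$ has modulus $2/\varepsilon_n$ and the sign of $w^n(x',t^n)$. The contribution of this plane to $\int N^n\varphi\,dt$ is therefore

$$\Big(\frac{2\varphi(x',t_k)}{|P'(t_k)|}+o(1)\Big)w^n(x',t^n).$$

The traces converge in $L_{2,\rm loc}$, so $\Delta^2w+Vw=0$ for $t>0$.

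Let $\ell$ be the leading term of $w$ in Lemma 2.4. Fix $\kappa\le\frac12$ so small that $\|(w-\ell)_\kappa\|\le\frac12\kappa^{1/2}$. Define $\hat H^n$ by

$$s=1+\varepsilon_na_1,\qquad\hat\nu=\frac{(\varepsilon_na',1)}{|(\varepsilon_na',1)|},\qquad\hat\tau=\tau_n-\varepsilon_na_0.$$

Then $(\hat H^n-H^n)/\varepsilon_n\to\ell$ uniformly on $B_1$. So the conclusion holds for large $n$, a contradiction. □

**Theorem 2.6.** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let $p$ be a solution in $B_1$ such that, for a constant $f_*$, a profile $P^*\in\mathcal F_{f_*}$ and a unit vector $\nu_*$,*

$$\|p-P^*(x\cdot\nu_*)\|\le\varepsilon,\qquad\|f-f_*\|_{C^{0,1}(B_1)}\le\varepsilon.$$

*Then for each $z\in\Gamma\cap B_{1/2}$ there are a unique $P^z\in\mathcal F_{f(z)}$ and a unique unit vector $\nu_z$ with*

$$\big\|\big(p(z+\cdot)-P^z(x\cdot\nu_z)\big)_r\big\|\le\delta r^{1/2}\qquad(0<r\le\tfrac12). \tag{7}$$

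*In particular, $z$ is regular. The map $z\mapsto(P^z,\nu_z)$ is continuous, and*

$$|z\cdot\nu_*|+|\nu_z-\nu_*|+|\Theta(P^z)-\Theta(P^*)|\le\delta.$$

*Proof.* Fix a small $\varepsilon_1>0$, and put $q=p(z+\cdot)$ and $r_0=\frac12$. If $\varepsilon\le\varepsilon_0\varepsilon_1$ is small enough, (6) shows that $|z\cdot\nu_*|$ is small. Lemma 2.2 (iii) then provides $P\in\mathcal F_{f(z)}$ close to $P^*$ such that $H^0=P(x\cdot\nu_*)$ satisfies $\|(q-H^0)_{r_0}\|\le\varepsilon_1r_0^{1/2}$.

Since $|f-f(z)|\le\varepsilon r$ on $B_r(z)$, Lemma 2.5 can be iterated. It yields radii with $r_{k+1}/r_k\in[\kappa_0,\frac12]$ and planar solutions $H^k=P_{s_k}(x\cdot\nu_k-\tau_k)$ such that

$$\|(q-H^k)_{r_k}\|\le\varepsilon_1r_k^{1/2},$$

$$\Big|\log\frac{s_{k+1}}{s_k}\Big|+|\nu_{k+1}-\nu_k|+\frac{|\tau_{k+1}-\tau_k|}{r_k}\le C\varepsilon_1r_k^{1/2}.$$

The parameters converge, and $\tau_k/r_k\to0$ by (6). Planar solutions depend Lipschitz continuously on their parameters, uniformly for bounded shifts. Summing the increments gives (7) and the closeness of $(\nu_z,\Theta(P^z))$ to $(\nu_*,\Theta(P^*))$, provided $\varepsilon_1$ is small in terms of $\delta$.

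The difference $D$ of two planar solutions as in (7) satisfies $D_Q=D$ and $\|D_r\|\to0$. So it vanishes, which proves uniqueness. If $z_n\to z$, every accumulation point of $(P^{z_n},\nu_{z_n})$ satisfies (7) at $z$. Compactness and uniqueness thus imply continuity. □

At a regular point the hypotheses of Theorem 2.6 hold after rescaling. Hence *the regular points are relatively open in $\Gamma$, and $z\mapsto\Theta(P^z)$ is continuous on them.*

**Corollary 2.7.** *Let $\delta$ in Theorem 2.6 be sufficiently small. Then $\Gamma\cap B_{1/2}$ is a $C^1$ hypersurface. Let $z$ be one of its points, let $e$ be a unit vector with $e\cdot\nu_*\ge\frac12$, and put $\phi(t)=p(z+te)$. For $0<t\le\frac18$ we have $z-te\in Z$ and*

$$c\le t^{-4}|\phi(t)|+t^{-3}|\phi'(t)|\le C,\qquad\max_{[0,t]}\phi\ge ct^4,\qquad\min_{[0,t]}\phi\le-ct^4.$$

*Proof.* Use (7) with $r=4t$. The rescaled solution is $C^1$-close to a planar one on $B_{1/2}$, and $e\cdot\nu_z\ge\frac14$. Lemma 2.1 in $B_{1/16}(-e/4)$ gives $z-te\in Z$. The inequalities follow from (5), Lemma 2.2 (ii) and the compactness of $\mathcal F$.

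Thus each $z$ is the vertex of a cone in $Z$ and of an opposite cone outside $\overline Z$, so $\Gamma$ is locally a Lipschitz graph. By (6) and (7) it has the tangent plane $\nu_z^\perp$ at $z$, and $\nu_z$ is continuous. □

## 3 Spirals and defects

We construct local solutions whose phase winds and then realize them in (1). A dilation of $\Omega$, with $y,\tilde y$ and $p$ rescaled accordingly, leaves the control bounds unchanged. So we may assume that $\Omega$ contains any given bounded set.

**Lemma 3.1.** *Let $D$ be open and convex with $\overline D\subset\Omega$, and let $p^0$ solve (3) with $f=0$ near $\overline D$. For every $\varepsilon>0$ there is a nonempty open set of targets in $C^3(\overline\Omega)$ for which*

$$\|f\|_{C^{0,1}(D)}<\varepsilon,\qquad\|p-p^0\|_{C^1(\overline D)}<\varepsilon.$$

*Proof.* Multiply $p^0$ by a cutoff that equals one near $\overline D$, obtaining $\hat p\in H^2_0(\Omega)$. Put

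$$\hat u=-\operatorname{sign}\hat p,\qquad \hat y=(-\Delta)^{-1}\hat u,\qquad \tilde y^0=\hat y+\Delta\hat p\in L_2.$$

These functions satisfy the optimality conditions, so $\hat p$ is the adjoint state for the target $\tilde y^0$. By (3), $\tilde y^0$ is harmonic near $\overline D$. Its mollifications are smooth, harmonic near $\overline D$, and converge to it in $L_2$.

The optimal state is the $L_2$-projection of the target onto a closed convex set. Hence $\tilde y\mapsto p$ is Lipschitz continuous in $L_2$. Interior estimates turn closeness in $L_2$ into closeness in $C^1(\overline D)$. A small $C^3$-neighborhood of a sufficiently fine mollification has the required properties. □

Fix $P\in\mathcal F_0$ and define

$$P^{[\theta]}=P_s\ \text{ with } s=Q^{\theta/2\pi},\qquad\gamma(\theta)=\Theta(P^{[\theta]})=\big(s^{-4}P(s),s^{-3}P'(s)\big).$$

The function $(\theta,t)\mapsto P^{[\theta]}(t)$ is $2\pi$-periodic in $\theta$, and its derivatives up to order four are bounded for $t\le2$. During one period the first component of $\gamma$ vanishes twice. It crosses zero upwards when the second component is positive and downwards when it is negative. So *$\gamma$ winds once around the origin.*

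Approximate solutions are corrected by minimization. Let $U$ be a bounded open set and $\tilde p\in W^{4,\infty}(U)$, with residual $G=\Delta^2\tilde p+\operatorname{sign}\tilde p$. The minimizer $p^0$ of $\int_U(\frac12|\Delta v|^2+|v|)$ on $\tilde p+H_0^2(U)$ solves (3) with $f=0$. Testing the difference of the equations with $w=p^0-\tilde p$ gives

$$\int_U|D^2w|^2+\int_{\{\tilde p=0\}}|p^0|\le\int_U|Gw|. \tag{8}$$

**Theorem 3.2.** *Let $d=2$, $\alpha=0$, and let $m\ge1$ be an integer. There is a nonempty open set of targets in $C^3(\overline\Omega)$ for which the solution of (1) has the following structure. A component of $Z$ is bounded by a closed $C^1$ curve $\Gamma_0$ of regular points. On the outer side of $\Gamma_0$ and close to it, $\{p=0\}$ coincides with the union of $2m$ disjoint $C^3$ curves, across which $u$ jumps between its bounds. Each of these curves converges to $\Gamma_0$ while winding around it infinitely often.*

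*Proof.* In polar coordinates $(r,\theta)$, take

$$U=B_{L+2},\qquad\tilde p=P^{[m\theta]}(r-L).$$

Since $\partial_r^4\tilde p=-\operatorname{sign}\tilde p$, the residual is $O(1/L)$. It is supported in $\{L\le r\le L+2\}$, so $\|G\|_{L_2}^2\le C/L$. Poincaré's inequality along rays, starting from the outer boundary, and (8) give

$$\int_{L-1<r<L+2}w^2+\int_{B_L}|p^0|\le\frac CL.$$

For $|x_0|=L$, the function $\tilde p$ differs on $B_1(x_0)$ by $O(1/L)$ from a planar solution with normal $x_0/L$.

Fix a small $\delta\le\frac1{32}$ as in Corollary 2.7, and put $r_1=L+\frac1{16}$. Take $L$ large, and then apply Lemma 3.1 with $D=B_{L+3/2}$ and small $\varepsilon$. For all targets in the resulting open set:

- Theorem 2.6 applies in every ball $B_1(x_0)$ with $|x_0|=L$.
- The closed disc of radius $L-\frac1{16}$ lies in $Z$, by Lemma 2.1.
- On $r=r_1$, the loop $(p,\partial_rp)$ is homotopic to $(\tilde p,\partial_r\tilde p)$ in $\mathbb R^2\setminus\{0\}$.

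Each ray therefore meets $\Gamma$ at a radius $g(\theta)$ with $|g(\theta)-L|\le\delta$. By Corollary 2.7, this point is unique in $\{r\le r_1\}$, and these points form a $C^1$ curve $\Gamma_0$ enclosing a component of $Z$. The corollary also shows that $(p,\partial_rp)\ne0$ for $g(\theta)<r\le r_1$, and that on each ray zeros of $p$ accumulate at $g(\theta)$ from above.

On the universal cover of $\{g<r\le r_1\}$ write $(p,\partial_rp)=\varrho\,(\sin\psi,\cos\psi)$ with $\varrho>0$ and $\psi$ continuous. The third property above gives

$$\psi(r,\theta+2\pi)=\psi(r,\theta)+2\pi m. \tag{9}$$

The zeros of $p$ are the points where $\psi\in\pi\mathbb Z$, and there $\partial_r\psi=1$. So each of these levels is attained at most once per ray, and $\psi\to-\infty$ as $r\downarrow g(\theta)$. The level $k\pi$ is thus a $C^3$ graph $r=R_k(\theta)$. It is defined whenever $\psi(r_1,\theta)\ge k\pi$, and in particular for all large $\theta$.

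By (9), $R_k(\theta+2\pi)=R_{k-2m}(\theta)$. Hence the levels project to exactly $2m$ disjoint curves near $\Gamma_0$. Finally, $\psi$ is bounded on $\{g+\delta'\le r\le r_1,\ 0\le\theta\le2\pi\}$ for each $\delta'>0$. Therefore $R_k(\theta)-g(\theta)\to0$ as $\theta\to\infty$. □

In three dimensions the phase can be made to wind along a loop that bounds within $\Gamma$. Then it has no continuous extension.

**Theorem 3.3.** *Let $d\ge3$ and $\alpha=0$. There are an open set $D\subset\Omega$ and a nonempty open set $\mathcal O\subset C^3(\overline\Omega)$ such that, for every $\tilde y\in\mathcal O$, we have $|f|\le\frac12$ in $D$ and the junction set of (1) contains a defect in $D$. The defects in $D$ have positive $(d-3)$-dimensional Hausdorff measure.*

*Proof.* *An approximate solution.* We first work in $\mathbb R^3$. Let $\theta$ be the polar angle of $x'\in\mathbb R^2$. Choose smooth cutoffs $\chi,\zeta$ on $\mathbb R^2$ such that $\chi=0$ near $0$, $\chi=1$ for $|x'|\ge1$, $\zeta=1$ for $|x'|\le1$, and $\zeta=0$ for $|x'|\ge2$. On $\{t\le2\}$ put

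$$\tilde p=\chi(x')P^{[\theta]}(t)+b\,\zeta(x')\,t_+^4.$$

By Sard's theorem, $b$ can be chosen arbitrarily small with $-16b$ a regular value of the $C^3$ function $\chi P^{[\theta]}(2)$. Then on the plane $t=2$ we have $(\tilde p,\nabla_{x'}\tilde p)\ne0$ for $|x'|\le1$. For $|x'|\ge1$ we have $(\tilde p,\partial_t\tilde p)\neq0$ there, by (5). Hence

$$(\tilde p,\nabla\tilde p)\ne0\quad\text{on }\{t=2\}. \tag{10}$$

The residual $G$ is bounded and vanishes for $t<0$. For $|x'|\ge2$ it equals

$$2\Delta_{x'}\partial_t^2\tilde p+\Delta_{x'}^2\tilde p=O(|x'|^{-2}).$$

So $G$ is square integrable on the whole half-space.

*An exact solution.* Apply (8) on the cylinders $\{|x'|<L,\ -L<t<2\}$, and use Poincaré's inequality in $t$ starting from the top. The resulting bounds are independent of $L$. A subsequence $L\to\infty$ yields a solution $p^0$ in $\{t<2\}$ with $f=0$ and

$$\int_{-1<t<2}(p^0-\tilde p)^2+\int_{t<0}|p^0|<\infty. \tag{11}$$

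The differences $w$ have bounded bi-Laplacians and zero Dirichlet data on the top. The local boundary estimates of [1] bound them in $W^{4,q}$ up to $t=2$, uniformly in $L$ and in the position. Thus $p^0$ is $C^1$ up to $t=2$ and also satisfies (10). Together with (11), these bounds show that $p^0-\tilde p\to0$ in $C^1$ on $\{0\le t\le2\}$ as $|x'|\to\infty$.

*A cylinder around the core.* Regard $p^0$ as a function on $\mathbb R^d$ that is independent of the remaining variables $x''\in\mathbb R^{d-3}$. Let $\varepsilon$ belong to $\delta=\frac12\min|\gamma|$ in Theorem 2.6. For $|x''|\le1$ consider the three-dimensional cylinder

$$\mathcal C=\{|x'|\le R,\ -R\le t\le2-h\}\times\{x''\}$$

with lateral boundary $S$. Choose $R$ large and then $h\in(0,1)$ small. By (5), (10) and (11) the following hold.

1. $(p^0,\nabla p^0)\ne0$ on the top of $\mathcal C$ and on $S\cap\{t\ge\frac14\}$.
2. The hypothesis of Lemma 2.1 holds with $c_0/2$ in all balls of radius $\frac14$ centered on the bottom of $\mathcal C$ or on $S\cap\{t\le-\frac14\}$.
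3. In the unit ball around a point of $S\cap\{t=0\}$ with angle $\theta_0$, the $L_2$-distance of $p^0$ from $P^{[\theta_0]}(t)$ is at most $\varepsilon/2$.

Let $\mathcal O$ be given by Lemma 3.1, with a sufficiently small tolerance, for

$$D=\{|x'|<R+2,\ -R-2<t<2-h/2,\ |x''|<3\}.$$

Fix $\tilde y\in\mathcal O$. By the first two properties, the top of $\mathcal C$ lies outside $\overline Z$, the bottom lies in $Z$, and $\Gamma\cap S\subset\{|t|<\frac14\}$. By the third property and Theorem 2.6, the points of $\Gamma\cap S$ are regular, and

$$|\Theta(P^z)-\gamma(\theta(z))|\le\delta\qquad(z\in\Gamma\cap S). \tag{12}$$

*The obstruction.* Suppose that all points of the compact set $K=\Gamma\cap\mathcal C$ are regular. Then $z\mapsto\Theta(P^z)$ is continuous and nonzero on $K$. By Tietze's theorem it extends to $K\cup S$ in such a way that the bound (12) holds on all of $S$. It then extends further to a continuous map $\Phi:\mathcal C\to\mathbb R^2$. Put

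$$\xi(x)=\operatorname{dist}(x,Z)-\operatorname{dist}(x,\mathbb R^d\setminus Z).$$

In $\mathcal C$ the function $\xi$ vanishes exactly on $K$. So $(\Phi,\xi):\mathcal C\to\mathbb R^3$ has no zero, and its degree is $0$.

On $\partial\mathcal C$, consider the linear homotopy from $(\Phi,\xi)$ to $\big(R^{-1}|x'|\gamma(\theta),\,t\big)$. Its last component is positive on the top and negative on the bottom. On $S$ its first two components stay within $\delta$ of $\gamma(\theta)$. Hence it avoids the origin, and the degree equals the winding number of $\gamma$, which is $\pm1$. This is a contradiction.

Each cylinder $\mathcal C$ therefore contains a defect. The projection of the defects onto the variables $x''$ covers the unit ball, which proves the last assertion. □

Being open, the sets of targets in Theorems 3.2 and 3.3 contain polynomials. Analytic data thus exclude neither phenomenon.

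The argument locates a defect but does not describe it. In particular, we do not know whether $\Gamma$ can be a $C^1$ surface there. We also have no upper bound for the size of the set of defects, and the existence of stable defects for $d=2$ remains open.

## 4 The central path

The usual duality gap estimate shows how much of the switching structure is present at positive $\alpha$ and $\mu$. As before, $(u,y,p)$ denotes the solution for $\alpha=\mu=0$.

**Corollary 4.1.** *Let $d\le3$ and $\alpha,\mu>0$, and let $(u_{\alpha\mu},y_{\alpha\mu},p_{\alpha\mu})$ lie on the central path (2). Then $u_{\alpha\mu}$ has the sign of $u$ wherever $|p|>C\sqrt{\alpha+\mu}$, with $C=C(\Omega)$. On a short normal segment leaving $Z$ at a regular point, $u_{\alpha\mu}$ changes sign at least*

$$c_1\log\frac1{\alpha+\mu}-C_1$$

*times, with $c_1>0$ and $C_1$ independent of $\alpha$ and $\mu$.*

*Proof.* Write $v=u_{\alpha\mu}$. We have $p(v-u)\ge0$, and (2) gives $p_{\alpha\mu}(v-u)\le\alpha/4+2\mu$. Hence

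$$\|y_{\alpha\mu}-y\|_{L_2}^2=\int(p_{\alpha\mu}-p)(v-u)\le(\alpha/4+2\mu)|\Omega|.$$

Since $\Delta^{-1}:L_2\to L_\infty$ is bounded for $d\le3$, it follows that $\|p_{\alpha\mu}-p\|_{L_\infty}\le C\sqrt{\alpha+\mu}$. By (2), $v$ and $p_{\alpha\mu}$ have opposite signs, which proves the first claim.

By Corollary 2.7, after rescaling, $p$ takes values above $ct^4$ and below $-ct^4$ on every sufficiently small interval $[c't,t]$ of the normal. Counting disjoint intervals of this form with $ct^4>C\sqrt{\alpha+\mu}$ proves the second claim. □

We close with the bio-heat operator of [12], in the case $A=-\Delta+k$ with constant perfusion $k\ge0$ and Dirichlet conditions. Then (3) holds with

$$f=A\tilde y-2k\Delta p+k^2p.$$

In Lemma 3.1 take $\hat y=A^{-1}\hat u$ and $\tilde y^0=\hat y-A\hat p$. Near $\overline D$ this target gives $f=0$, and $A\tilde y^0$ is of class $C^1$. Mollification commutes with $A$, and the adjoint states converge in $C^3(\overline D)$. So $f$ is again small in $C^{0,1}(D)$, and Theorems 3.2 and 3.3 hold for this state equation as well.
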